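\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Exact Critical Width of Degree Two Polynomial Activation Networks: Semidefinite Lifts, NP-Hardness and Spurious Valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer neural network with a degree two polynomial activation, unit norm first layer weights and an $\ell_1$ penalty on the second layer can be trained by semidefinite programming if it is wide enough. Bartan and Pilanci proved that $2(d+1)$ neurons suffice in dimension $d$. We determine the worst-case critical width exactly. For $n$ samples, $d\ge2$, and every activation $at^2+bt+c$ with $ab\neq0$, it equals
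\[
W(n,d)=\min\big\{n,\ d+2,\ \lfloor\sqrt{4n+9}\rfloor-1\big\}.
\]
From this width on, the semidefinite program is exact for all data and all convex losses, and training with the squared loss takes polynomial time. At every smaller width the program fails to be exact for some data, and training is strongly NP-hard, even when only one neuron is missing. We also show that the non-convex objective has no spurious valleys at width $W(n+1,d)$ or more, and that it can have them at every smaller width $m\ge4$. We obtain the corresponding thresholds for $b=0$, and improve the known widths for vector output and convolutional networks.
\end{abstract}

\section{Introduction}

We study how many neurons a polynomial activation network needs before its training becomes a convex problem. Let $\sigma(t)=at^2+bt+c$ with $a\ne0$, let $X\in\R^{n\times d}$ be a data matrix with labels $y$, and let $\beta>0$. A network of width $m$ is a list $\theta=(u_j,\alpha_j)_{j=1}^m$ of unit vectors $u_j\in\R^d$ and weights $\alpha_j\in\R$. For a convex loss $\ell$, the training problem is
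\begin{equation}\label{eq:train}
p_m^*=\min_\theta F(\theta),\qquad F(\theta)=\ell(\hat y,y)+\beta\|\alpha\|_1,\qquad \hat y=\sum_{j=1}^m\sigma(Xu_j)\alpha_j .
\end{equation}
The main theorem of Bartan and Pilanci \cite[Theorem 3.1]{BP} states that a semidefinite program (SDP) solves \eqref{eq:train} exactly once $m$ reaches a critical width $m^*$, and that $m^*\le 2(d+1)$.

That theorem does not say whether so many neurons are ever needed, or whether narrower networks could be trained efficiently by some other method. We answer both questions. Put $\kappa=1$ if $b\neq0$ and $\kappa=0$ if $b=0$, and define
\begin{equation}\label{eq:W}
W(n,d)=\min\big\{n,\ d+2\kappa,\ \lfloor\sqrt{4n+8\kappa+1}\rfloor-1\big\}.
\end{equation}
This number is the worst-case threshold for exactness of the SDP. Unless $\mathrm P=\mathrm{NP}$, it is also the threshold for polynomial-time training by any algorithm. Table \ref{tab} compares it with the earlier bounds. For example, the polynomial activation experiments of \cite{BP} with $(n,d)=(500,20)$ and $(10,20)$ use $35$ and $10$ neurons, while $22$ and $6$ suffice for all data of those sizes.

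\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Network & Bound in \cite{BP} & Bound proved here & Attained for & Thm\\ \hline
Scalar, $b\ne0$ & $2(d+1)$ & $\min\{n,d+2,\lfloor\sqrt{4n+9}\rfloor-1\}$ & all $n$, $d\ge2$ & \ref{thm:main}\\ \hline
Scalar, $b=0$ & $d$ for $\sigma=t^2$ & $\min\{d,\lfloor\sqrt{4n+1}\rfloor-1\}$ & all $n$, $d\ge2$ & \ref{thm:main}\\ \hline
$C$ outputs & $2(d+1)C$ & $C\,W(n,d)$ & even $d$, large $n$ & \ref{thm:ext}\\ \hline
Convolutional & $2(f+1)L$ & at most $(f+2)L$, see \eqref{eq:conv} & not determined & \ref{thm:ext}\\ \hline
\end{tabular}
\caption{Widths at which the convex formulation is exact. The last row counts filters of size $f$, and $L$ is the number of outputs of a filter after average pooling.}
\label{tab}
\end{table}

\subsection{Overview of Our Contributions}
\begin{itemize}
\item We prove that $W(n,d)$ is the least width at which the SDP is exact for all instances with $n$ samples in dimension $d$. This holds for every degree two activation. A compression procedure turns any solution of the SDP into an optimal network of that width (Theorem \ref{thm:main}).
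\item We prove that training with the squared loss is strongly NP-hard throughout the range $1\le m<W(n,d)$ (Theorem \ref{thm:hard}). In particular, for $b\ne0$, training $d+2$ neurons takes polynomial time and training $d+1$ neurons is NP-hard.
\item We prove that $F$ has no spurious valleys when $m\ge W(n+1,d)$, which exceeds $W(n,d)$ by at most one. No genericity assumption is needed. Valleys can occur at every width with $2+2\kappa\le m<W(n+1,d)$ (Theorem \ref{thm:valley}).
\item We extend the compression to vector output and convolutional networks (Theorem \ref{thm:ext}).
\end{itemize}

\subsection{Prior Work}
The closest work is \cite{BP}. We use its SDP and its neural decomposition, which is a form of the rank-one decomposition of Sturm and Zhang \cite{SZ}. The hardness result in \cite{BP} concerns weight decay, a different penalty. We are not aware of an earlier determination of the critical width of \eqref{eq:train}, or of its complexity just below that width.

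Two of the three terms in \eqref{eq:W} follow, as upper bounds, from standard tools. The term $n$ is a representer theorem \cite{Boyer}. The square root term comes from the rank reduction of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}, and our compression step is their step applied to two blocks. The term $d+2$ uses the additional fact that predictions depend only on the difference of the blocks. Tightness of rank bounds for general SDPs does not give our lower bounds, because here every measurement must come from a data point, the two blocks share the data, and the penalty is fixed.

Several rank-constrained problems are known to be NP-hard, including weighted low-rank approximation \cite{GG}, semidefinite completion with fixed rank \cite{ELV}, and robust nonsingularity \cite{PR}. Our reduction must in addition work with the smallest number of samples for which a gap can exist. It uses the Motzkin--Straus theorem \cite{MS}, a standard source of hardness for optimization on the sphere \cite{Nesterov}. We combine that theorem with the Cauchy--Schwarz inequality as Nikiforov \cite{Nikiforov} did to bound graph eigenvalues.

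For $\sigma=t^2$ with a fixed positive second layer, Du and Lee \cite{DL} show that local minima are global if $m\ge d$, or if $m(m+1)/2>n$ and the objective is randomly perturbed. For unregularized networks with both layers trained, Venturi, Bandeira and Bruna \cite{VBB} exclude spurious valleys at width $n$, at width $O(d^2)$ for degree two activations, and at width $2d+1$ for $\sigma=t^2$ with the squared loss; see also \cite{KLD}. Kim, Mishkin and Pilanci \cite{KMP} use convex duality to study such thresholds for regularized ReLU networks. Our use of second order conditions with a dimension count follows the analysis of the Burer--Monteiro method \cite{BM,BVB}, whose rank requirement is essentially sharp for general costs \cite{WW}. In \eqref{eq:train} there are two further difficulties: each neuron has its own constraint, and the numbers of positive and negative neurons are not fixed.

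\subsection{Notation}
Throughout, $n,m\ge1$, $d\ge2$, and $\ell(\cdot,y):\R^n\to[0,\infty)$ is convex. Hence $F$ is continuous with compact sublevel sets, and the minimum in \eqref{eq:train} is attained. The squared loss is $\|\hat y-y\|^2$. A neuron is \emph{positive}, \emph{negative} or \emph{active} if $\alpha_j>0$, $\alpha_j<0$ or $\alpha_j\ne0$. The rows of $X$ are $x_i^T$, the coordinate vectors are $e_i$, and $u_J$ is the restriction of $u$ to a set $J$ of coordinates. We write $\|\cdot\|$ for the Euclidean norm, $\langle A,B\rangle=\tr(A^TB)$, and $\oplus$ for the block diagonal sum. In statements about running time, $a,b,c$ are fixed rationals.

\subsection{Paper Organization}
Section \ref{sec:lift} recalls the lift. Section \ref{sec:upper} states the main theorem and proves the upper bound, and Section \ref{sec:lower} proves the lower bound. The instances built there are reused for NP-hardness in Section \ref{sec:hard} and for spurious valleys in Section \ref{sec:valley}. Section \ref{sec:ext} treats other architectures. Bit complexity is handled in the appendix.

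\section{Lifted Representations}\label{sec:lift}

For a unit vector $u$, define $\phi(u)\in\R^{d+\kappa}$ and symmetric matrices $G,A_i$ by
\begin{align*}
\kappa=0:&\quad \phi(u)=u, && G=0, && A_i=ax_ix_i^T+cI_d,\\
\kappa=1:&\quad \phi(u)=\begin{bmatrix}u\\1\end{bmatrix}, && G=\begin{bmatrix}I_d&0\\0&-1\end{bmatrix}, && A_i=\begin{bmatrix}ax_ix_i^T&bx_i/2\\ bx_i^T/2&c\end{bmatrix}.
\end{align*}
Let $E=I_{d+\kappa}/(1+\kappa)$ and $\cA(H)=(\langle A_i,H\rangle)_{i=1}^n$. The quadratic forms of $A_i$, $E$ and $G$ take the values $\sigma(x_i^Tu)$, $1$ and $0$ at $\phi(u)$. Call a vector $p$ \emph{null} if $p^TGp=0$. The null vectors are exactly the real multiples of the vectors $\phi(u)$.

Given a network, let $P$ and $P'$ have as columns the vectors $\sqrt{|\alpha_j|}\,\phi(u_j)$ of its positive and negative neurons, respectively. The \emph{pair} of the network is $(Z,Z')=(PP^T,P'P'^T)$, and it depends continuously on $\theta$. It is feasible, with objective value $F(\theta)$, for the program of \cite{BP}:
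\begin{equation}\label{eq:sdp}
\begin{aligned}
p^*=\inf\quad&\Phi(Z,Z')=\ell\big(\cA(Z-Z'),y\big)+\beta\langle E,Z+Z'\rangle\\
\text{s.t.}\quad& Z,Z'\succeq0,\qquad\langle G,Z\rangle=\langle G,Z'\rangle=0 .
\end{aligned}
\end{equation}
Thus $p_m^*\ge p^*$. The SDP is \emph{exact at width $m$} if equality holds. The \emph{rank} of a pair means $\rank Z+\rank Z'$.

\begin{lemma}[Neural decomposition \cite{SZ,BP}]\label{lem:dec}
A feasible pair of rank $k$ is the pair of a network with $k$ neurons.
\end{lemma}
\begin{proof}
Write $Z=PP^T$ with $\rank Z$ columns $p_j$. The numbers $p_j^TGp_j$ sum to zero, so unless they all vanish, two of them have opposite signs. Rotating these two columns preserves $PP^T$, and by continuity some angle in $[0,\pi/2]$ makes one of them null. Repeat until all columns are null, and treat $Z'$ in the same way.
\end{proof}

For a subspace $V\subseteq\R^{d+\kappa}$ of dimension $r$, let $\cT(V)$ be the space of symmetric matrices $H$ with range in $V$ and $\langle G,H\rangle=0$. Always $\dim\cT(V)\ge\binom{r+1}2-\kappa$. If $V$ has a basis of null vectors $p_j$, then $\cT(V)$ also contains the $r$ independent matrices $p_jp_j^T$, so
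\begin{equation}\label{eq:h}
\dim\cT(V)\ge h(r):=\max\Big\{r,\ \binom{r+1}{2}-\kappa\Big\}.
\end{equation}
Since $h$ is convex, the balanced split minimizes $h(r)+h(r')$ for fixed $r+r'$. Evaluating it gives
\[
N(k):=\min_{r+r'=k}\big(h(r)+h(r')\big)=h(\lceil k/2\rceil)+h(\lfloor k/2\rfloor)=\max\Big\{k,\ \Big\lfloor\frac{(k+1)^2}4\Big\rfloor-2\kappa\Big\}.
\]
Squares are $0$ or $1$ modulo $4$, and therefore
\begin{equation}\label{eq:equiv}
k\le W(n,d)\quad\Longleftrightarrow\quad N(k)\le n\ \text{ and }\ k\le d+2\kappa .
\end{equation}

\section{The Exact Critical Width}\label{sec:upper}

\begin{theorem}[Exact critical width]\label{thm:main}
Fix a degree two activation and integers $n\ge1$, $d\ge2$.
\begin{enumerate}
\item[(i)] If $m\ge W(n,d)$, then $p_m^*=p^*$ for all $X,y,\ell,\beta$. Any solution of \eqref{eq:sdp} yields an optimal network with at most $W(n,d)$ neurons after at most $2d+2$ compression steps and one neural decomposition.
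\item[(ii)] For the squared loss and rational $X,y,\beta,\varepsilon$ with $\varepsilon>0$, a rational network with at most $W(n,d)$ neurons and $F\le p^*+\varepsilon$ can be computed in time polynomial in the bit length of the input.
\item[(iii)] There are $X\in\R^{n\times d}$, $y\in\R^n$ and $\beta>0$ such that, for the squared loss, $p_m^*>p^*$ for every $m<W(n,d)$.
\end{enumerate}
\end{theorem}

We prove (i) in this section, (iii) in the next, and (ii) in Appendix \ref{app}. Put $\cL(H,H')=\cA(H-H')$.

\begin{definition}
A feasible pair $(Z,Z')$ with ranges $V,V'$ is \emph{reduced} if $\cL$ is injective on $\cT(V)\times\cT(V')$.
\end{definition}

\begin{lemma}\label{lem:reduced}
A reduced pair has rank at most $W(n,d)$.
\end{lemma}
\begin{proof}
Let $r=\dim V$ and $r'=\dim V'$. Both spaces have null bases by Lemma \ref{lem:dec}, so injectivity and \eqref{eq:h} give $N(r+r')\le h(r)+h(r')\le n$. Next, $\cL(H,H)=0$ for every $H\in\cT(V\cap V')$. Hence $\cT(V\cap V')=0$, which forces $\dim(V\cap V')\le\kappa$. It follows that
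\[
r+r'=\dim(V+V')+\dim(V\cap V')\le d+2\kappa .
\]
Now apply \eqref{eq:equiv}.
\end{proof}

\subsection{Compression Procedure}
The following step applies to any feasible pair that is not reduced.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textbf{Compression step:}
\begin{enumerate}
\item Find a nonzero $(H,H')\in\cT(V)\times\cT(V')$ with $\cL(H,H')=0$. Choose its sign so that $\tr(H+H')\le0$.
\item Write $Z=PP^T$ and $Z'=P'P'^T$ with independent columns, and write $H=PBP^T$ and $H'=P'B'P'^T$. Multiply $(H,H')$ by the positive number that makes the least eigenvalue of $B\oplus B'$ equal to $-1$.
\item Return $(Z+H,Z'+H')$.
\end{enumerate}}}
\medskip

\begin{lemma}\label{lem:step}
The step is well defined. For $0\le t\le1$, the pair $(Z+tH,Z'+tH')$ is feasible, its predictions are constant, and its penalty is nonincreasing. Its ranges are $V,V'$ for $t<1$, and its rank drops at $t=1$.
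\end{lemma}
\begin{proof}
If $B\oplus B'$ were positive semidefinite, then $H,H'$ would be too, and $\tr(H+H')\le0$ would force $H=H'=0$. So the scaling exists. The matrix $I+t(B\oplus B')$ is positive definite for $t<1$ and singular for $t=1$. The other claims follow from the choice of $(H,H')$.
\end{proof}

A pair has rank at most $2d+2$, so it becomes reduced after at most that many steps. By Lemmas \ref{lem:dec} and \ref{lem:reduced}, every feasible pair therefore yields a network with at most $W(n,d)$ neurons, the same predictions and no larger penalty. Adding inactive neurons gives $p_m^*\le p^*$ for $m\ge W(n,d)$. This proves Theorem \ref{thm:main}(i), and shows that the infimum in \eqref{eq:sdp} is attained.

\section{Instances That Attain the Bound}\label{sec:lower}

In all constructions we use the squared loss and assume $a=1$. The latter is no restriction, since we can divide $\sigma$ by $a$, multiply $\alpha$ by $a$, and divide $\beta$ by $|a|$. In terms of the moments $M=\sum_j\alpha_ju_ju_j^T$ and $z=\sum_j\alpha_ju_j$, the output of a network at $x$ is $x^TMx+b\,x^Tz+c\tr M$.

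\subsection{Planting an Optimal Network}

\begin{lemma}\label{lem:plant}
Let $v\in\R^n$, and suppose that $q(u)=v^T\sigma(Xu)$ satisfies $|q|\le1$ on the unit sphere. Let $\theta^0$ be a network with predictions $\hat y^0$ and with $q(u^0_j)=\sign\alpha_j^0$ for all $j$. Set $y=\hat y^0+\beta v/2$. Then $p^*=F(\theta^0)$, and every network satisfies
\begin{equation}\label{eq:gap}
\Delta:=F(\theta)-p^*=\|\hat y-\hat y^0\|^2+\beta\rho,\qquad \rho:=\sum_j\big(|\alpha_j|-\alpha_jq(u_j)\big)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Expand $\|\hat y-\hat y^0-\beta v/2\|^2$ and use $v^T\hat y=\sum_j\alpha_jq(u_j)$ and $v^T\hat y^0=\|\alpha^0\|_1$. This gives \eqref{eq:gap} with $F(\theta^0)$ in place of $p^*$. Hence $\theta^0$ is optimal among networks of all widths, and $F(\theta^0)=p^*$ by Lemma \ref{lem:dec}.
\end{proof}

\subsection{The Graph Instance}\label{sec:graph}
Let $s\ge1$, $s'\ge0$ and $D=s+s'\le d$. Put $J=\{1,\dots,s\}$ and $J'=\{s+1,\dots,D\}$. Let $\Gamma$ be a graph on $J$ with clique number $\omega$. Set $T=C_0D^3$ and $\beta=T^2$, where $C_0$ is a sufficiently large integer depending only on $b,c$. The samples are:
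\begin{itemize}
\item $Te_i$ for $i\le D$, together with $-Te_i$ if $\kappa=1$;
\item $e_i+e_l$ for every edge $il$ of $\Gamma$;
\item $T(e_i+e_l)$ for every other pair $i<l$ contained in $J$ or contained in $J'$.
\end{itemize}
A block of size $s\ge1$ contributes $(1+\kappa)s+\binom s2=h(s+\kappa)$ samples. If $n$ is larger than the total, we add zero samples.

Let $M^0=I_s\oplus(-I_{s'})\oplus0$ and $\gamma=c(s-s')/(T^2+cD)$, so that $|\gamma|\le1/2$. Give each sample $\pm Te_i$ the entry $(M^0_{ii}-\gamma)/((1+\kappa)T^2)$ in $v$, and set the other entries to zero. Since $c(s-s'-D\gamma)=\gamma T^2$, on the unit sphere we have
\[
q(u)=\sum_{i\le D}(M^0_{ii}-\gamma)\Big(u_i^2+\frac c{T^2}\Big)=\|u_J\|^2-\|u_{J'}\|^2+\gamma\sum_{i>D}u_i^2 .
\]
Apply Lemma \ref{lem:plant} to the $2D$ neurons $(\pm e_i,M^0_{ii}/2)$, whose moments are $M^0$ and $0$. This defines $y$. The formula for $q$ shows that every network satisfies
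\begin{equation}\label{eq:leak}
\sum_{\alpha_j>0}|\alpha_j|\big(1-\|(u_j)_J\|^2\big)+\sum_{\alpha_j<0}|\alpha_j|\big(1-\|(u_j)_{J'}\|^2\big)\le2\rho .
\end{equation}
With $R=M-M^0$, the entry of $\xi=\hat y-\hat y^0$ at a sample $x$ is
\begin{equation}\label{eq:res}
\xi(x)=x^TRx+b\,x^Tz+c\tr R .
\end{equation}

We use the Motzkin--Straus inequality \cite{MS}: if $t_i\ge0$ and $\sum_{i\in J}t_i=1$, then the sum of $t_it_l$ over the edges of $\Gamma$ is at most $(1-1/\omega)/2$.

\begin{lemma}\label{lem:rigid}
Consider a network of any width with $\Delta\le4$ on the graph instance.
\begin{enumerate}
\item[(a)] If it has fewer than $s+\kappa$ positive neurons, then $\omega\ge2$ and $\Delta\ge\frac{2\omega}{\omega-1}-D^{-2}$.
\item[(b)] If $s'\ge1$, then it has at least $s'+\kappa$ negative neurons.
\end{enumerate}
\end{lemma}
\begin{proof}
The implied constants below depend on $b,c$ but not on $C_0$. By \eqref{eq:gap}, $\|\xi\|\le2$ and $\rho\le4/T^2$. Since $\|v\|=O(\sqrt D/T^2)$, we get $\|\alpha\|_1=\rho+D+v^T\xi\le D+1$, and so $|\tr R|\le2D+1$.

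Applying \eqref{eq:res} at the samples $\pm Te_i$ gives
\[
|bz_i|\le2/T,\qquad R_{ii}=O(D/T^2)\qquad(i\le D),
\]
where the first bound is trivial if $b=0$. By \eqref{eq:leak}, $\sum_{i>D}|R_{ii}|\le8/T^2$. Hence $\tr R=O(D^2/T^2)=O(1/T)$. Now apply \eqref{eq:res} at the samples indexed by pairs. For an edge we get $2R_{il}=\xi(e_i+e_l)+O(1/T)$, and for any other pair within a block we get $R_{il}=O(1/T)$. Therefore all unit vectors $w$ supported on $J$ and $w'$ supported on $J'$ satisfy
\begin{equation}\label{eq:forms}
w^TMw=1+\sum_{il\in\Gamma}\xi(e_i+e_l)w_iw_l+O(D/T),\qquad -w'^TMw'=1+O(D/T).
\end{equation}

Suppose there are fewer than $s+\kappa$ positive neurons. Their restrictions to $J$ lie in a hyperplane of $\R^s$, which is linear if $\kappa=0$ and affine if $\kappa=1$. So there are a unit vector $w$ supported on $J$ and a number $w_0$ with $|w_0|\le\kappa$ such that $w^Tu_j=w_0$ for all positive neurons. Then
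\[
w^TMw-w_0w^Tz=\sum_{\alpha_j<0}\alpha_j(w^Tu_j)(w^Tu_j-w_0)\le\sum_{\alpha_j<0}|\alpha_j|\,|w^Tu_j|\le\frac{\sqrt{8(D+1)}}T,
\]
by the Cauchy--Schwarz inequality and \eqref{eq:leak}. Also $w_0w^Tz=O(\sqrt D/T)$, because $w_0=0$ when $b=0$. Thus $w^TMw\le O(D/T)$. Combining this with \eqref{eq:forms} and the Motzkin--Straus inequality,
\[
1-O(D/T)\le\|\xi\|\Big(\sum_{il\in\Gamma}w_i^2w_l^2\Big)^{1/2}\le\sqrt{\Delta\,\frac{\omega-1}{2\omega}} .
\]
Since $D/T=D^{-2}/C_0$, this proves (a) for large $C_0$.

If there were fewer than $s'+\kappa$ negative neurons, the same argument with signs and blocks exchanged would give a unit vector $w'$ supported on $J'$ with $-w'^TMw'\le O(D/T)$. This contradicts \eqref{eq:forms} and proves (b).
\end{proof}

For $k\ge2+2\kappa$, the graph instance \emph{of order $k$} is the one with
\[
s=\lceil k/2\rceil-\kappa,\qquad s'=\lfloor k/2\rfloor-\kappa\ge1 .
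\]
It has $N(k)$ nonzero samples and $D=k-2\kappa$. By \eqref{eq:equiv}, it fits in an $n\times d$ data matrix exactly when $k\le W(n,d)$.

We will also need explicit networks. For an $s\times s$ matrix $B\succeq0$ with unit diagonal, consider
\begin{equation}\label{eq:block}
Z=B\oplus0_{d-s}\oplus(s),\qquad Z'=0_s\oplus I_{s'}\oplus0_{d-D}\oplus(s'),
\end{equation}
where the final $1\times1$ blocks are omitted if $\kappa=0$. On the instance of order $k$, this pair is feasible and has rank $k-s+\rank B$. The network given by Lemma \ref{lem:dec} has its positive neurons supported on $J$ and its negative neurons on $J'$. Hence $\rho=0$, $bz=0$ and $R=(B-I_s)\oplus0$. By \eqref{eq:res}, $\xi$ equals $2t^2B_{il}$ at a sample $t(e_i+e_l)$ with $i<l$ in $J$, and it vanishes at all other samples.

\subsection{Proof of Theorem \ref{thm:main}(iii)}
Let $k=W(n,d)$. If $k\ge2+2\kappa$, take the instance of order $k$ with an edgeless graph. By Lemma \ref{lem:rigid}, a network with $\Delta\le4$ has at least $s+s'+2\kappa=k$ neurons. If $k=1$ there is nothing to prove. If $\kappa=1$ and $k=2$, apply Lemma \ref{lem:rigid}(a) with $s=1$ and $s'=0$, which uses two samples.

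The remaining case is $\kappa=1$, $k=3$. Take the samples $Te_1,-Te_1,Te_2$ with $T$ large, padded with zeros if necessary. Put $b'=b/T$ and $c'=c/T^2$. For $\lambda\in[1/2,2]$, the function
\[
q_\lambda(u)=\lambda(u_1^2+c')-(u_2^2+b'u_2+c')
\]
has the form $v^T\sigma(Xu)$. On the sphere it has exactly two maximizers, given by $u_2=-b'/(2\lambda+2)$ and $u_1=\pm\sqrt{1-u_2^2}$, and exactly one minimizer, $\sign(b)e_2$. As $T\to\infty$, the maximum tends to $\lambda$ and the minimum to $-1$. For large $T$, continuity gives a $\lambda$ at which they are opposite. Normalize this $q_\lambda$ and plant the three points with weights $1,1,-1$.

By \eqref{eq:gap}, an optimal network has predictions $\hat y^0$ and has active neurons only at these three points. Since $b\neq0$, an invertible linear map takes the first three entries of $\sigma(Xu)$ to $(u_1,\ u_1^2+c',\ u_2^2+b'u_2+c')$. At the three points these vectors tend to $(\pm1,1,0)$ and $(0,0,1)$, so they are independent for large $T$. All three points must therefore be used. \qed

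\section{Training Below the Critical Width Is NP-Hard}\label{sec:hard}

We now show that no efficient method can replace the SDP below the critical width, unless $\mathrm P=\mathrm{NP}$. To cover all regimes in one statement, we let the problem sizes be prescribed in advance.

\begin{theorem}[Hardness at every smaller width]\label{thm:hard}
Fix a degree two activation with rational coefficients. Let $(n_k,d_k,m_k)_{k\ge2}$ be any sequence, computable in unary in time polynomial in $k$, with
\[
W(n_k,d_k)\ge k\qquad\text{and}\qquad 1\le m_k<W(n_k,d_k).
\]
For the squared loss and instances whose sizes $(n,d,m)$ lie in this sequence, approximating $p_m^*$ within additive error $1/(2d^2)$ is NP-hard. This holds even if all entries of $X,y,\beta$ have polynomially bounded numerators and denominators.
\end{theorem}

We use two NP-complete problems. One is \textsc{Clique} \cite{Karp}, on graphs with at least one edge. The other is monotone not-all-equal 3-satisfiability \cite{Lovasz,Schaefer}: given triples of distinct variables, find signs that are not constant on any triple. Given an instance of any problem in NP, form an equivalent instance of each. Let $\nu\ge2$ bound the numbers of vertices, variables and triples, and let $(n,d,m)$ be the term of the sequence with $k=10\nu$. We reduce from the first instance if $m\ge2\nu+2$, and from the second otherwise.

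\subsection{Large Widths: Reduction from Clique}
Since $m+1\le W(n,d)$, the graph instance of order $m+1$ fits. It has $s\ge\nu$, so we can take $\Gamma$ to be the given graph padded with isolated vertices. We claim that
\begin{equation}\label{eq:clique}
\frac{2\omega}{\omega-1}-D^{-2}\ \le\ p_m^*-p^*\ \le\ \frac{2\omega}{\omega-1}.
\end{equation}

For the upper bound, fix a maximum clique. Let $B$ have unit diagonal, entries $-1/(\omega-1)$ on the edges of this clique, and zeros elsewhere. Then $B\succeq0$ and $\rank B=s-1$. So \eqref{eq:block} gives a network with $m$ neurons and
\[
\Delta=\binom\omega2\frac4{(\omega-1)^2}=\frac{2\omega}{\omega-1}\le4 .
\]
In particular, Lemma \ref{lem:rigid} applies to an optimal network of width $m$. By part (b), that network has at most $m-s'-\kappa=s+\kappa-1$ positive neurons. Part (a) then gives the lower bound.

The numbers $2\omega/(\omega-1)$ for $2\le\omega\le D$ are more than $2D^{-2}$ apart, and $p^*=F(\theta^0)$ is explicit. By \eqref{eq:clique}, an estimate of $p^*_m$ within $1/(2d^2)\le D^{-2}/2$ determines $\omega$.

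\subsection{Small Widths: Reduction from Not-All-Equal Satisfiability}
Now let $m\le2\nu+1$. Pad to exactly $\nu$ variables and put $D=\nu+m-1\le3\nu$. Form the following pairs $(\bar x,\bar y)$:
\[
(e_i,1)\ \text{ for } i\le D,\qquad (e_i+e_l,2)\ \text{ for } i<l\le D,\ l>\nu,\qquad (e_{i_1}+e_{i_2}+e_{i_3},1)\ \text{ for each triple}.
\]
There are at most $7\nu^2\le N(10\nu)\le n$ of them, and $D\le10\nu-2\le d$. Pad the list with pairs $(0,0)$. For an integer $T$, use the samples $T\bar x$, the labels $T^2\bar y$ and $\beta=T^3$. Then
\[
\frac{F(\theta)}{T^4}=\sum_{(\bar x,\bar y)}\Big(\bar x^TM\bar x-\bar y+O\big(\|\alpha\|_1/T\big)\Big)^2+\frac{\|\alpha\|_1}T .
\]
Let $\delta=1/(C_1D)$, where $C_1$ is a large constant.

If $\zeta\in\{\pm1\}^\nu$ is a solution, take the neurons $(\zeta/\sqrt\nu,\nu)$ and $(e_l,1)$ for $\nu<l\le D$. These $m$ neurons satisfy $\bar x^TM\bar x=\bar y$ for every pair. Hence $p_m^*/T^4\le O(nD^2/T^2)+D/T$. Choose a polynomially bounded $T$ for which this is at most $\delta^2/2$ and $T^4\delta^2\ge2$.

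Conversely, suppose that a network of width $m$ has $F/T^4\le\delta^2$. Then $\|\alpha\|_1/T\le\delta^2$, and so $\bar x^TM\bar x=\bar y+O(\delta)$ for every pair. Partition the leading $D\times D$ block of $M$ as $\left[\begin{smallmatrix}M_1&M_2\\M_2^T&M_3\end{smallmatrix}\right]$, with $M_1$ of size $\nu$. All entries of $M_2$ and $M_3-I_{m-1}$ are $O(\delta)$, so $M_3\succeq I/2$. Since $\rank M\le m$, the Schur complement $M_1-M_2M_3^{-1}M_2^T$ has rank at most one. (For $m=1$ it is $M_1$.) It differs from $M_1$ by $O(D\delta^2)=O(\delta)$ in each entry. Thus it equals $\zeta\zeta^T$ for a real vector with
\[
\zeta_i^2=1+O(\delta),\qquad(\zeta_{i_1}+\zeta_{i_2}+\zeta_{i_3})^2=1+O(\delta)\ \text{ for each triple}.
\]
Three equal signs would give $9+O(\delta)$, so the signs of $\zeta$ form a solution. The values of $p_m^*$ on yes and no instances therefore differ by at least $T^4\delta^2/2\ge1$. Both reductions use polynomially bounded numbers, which completes the proof of Theorem \ref{thm:hard}. \qed

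\section{The Threshold for Spurious Valleys}\label{sec:valley}

Following \cite{VBB}, a \emph{spurious valley} is a connected component of a sublevel set $\{F\le t\}$ that contains no global minimizer of \eqref{eq:train}.

\begin{theorem}[Exact width for the absence of spurious valleys]\label{thm:valley}
Fix a degree two activation.
\begin{enumerate}
\item[(i)] If $m\ge W(n+1,d)$, then $F$ has no spurious valley, for all $X\in\R^{n\times d}$ and all $y,\ell,\beta$.
\item[(ii)] If $2+2\kappa\le m<W(n+1,d)$, then $F$ has a spurious valley for the squared loss and some $X\in\R^{n\times d}$, $y$, $\beta$.
\end{enumerate}
\end{theorem}

Call a nonempty bounded open set $\cU$ of networks of width $m$ a \emph{trap} if
\[
p_m^*<\min_{\overline\cU}F<\min_{\partial\cU}F .
\]
A trap contains a spurious valley at the level $\min_{\overline\cU}F$. Conversely, a component of the compact set $\{F\le t\}$ is the intersection of the relatively clopen sets containing it. If the component is a spurious valley, then by compactness one of these clopen sets contains no global minimizer, and a small neighborhood of that set is a trap. So it suffices to study traps.

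\subsection{Lifting Paths to the Network Parameters}

\begin{lemma}\label{lem:path}
Let the columns of $P$ be $r$ independent null vectors spanning $V$.
\begin{enumerate}
\item[(a)] If $\tr(P^TGY)=0$, there is a skew-symmetric $\Omega$ with $\diag\big(P^TG(Y+P\Omega)\big)=0$.
\item[(b)] Let $H\in\cT(V)$, and suppose that $Z_t=PP^T+tH$ is positive semidefinite with range $V$ for $0\le t<1$. Then there is a continuous path $P_t$, $0\le t<1$, of matrices with null columns such that $P_0=P$ and $P_tP_t^T=Z_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\kappa=0$ take $\Omega=0$. For $\kappa=1$ let $Q=P^TGP$. The columns have the form $t_j\phi(u_j)$ with $t_j\ne0$ and distinct $u_j$, so
\begin{equation}\label{eq:Q}
Q_{ij}=t_it_j(u_i^Tu_j-1)\neq0\qquad(i\ne j).
\end{equation}
Let $g=\diag(P^TGY)$, and set $\Omega_{jj}=0$ and $\Omega_{ij}=(g_i-g_j)/(rQ_{ij})$ for $i\ne j$. Then $(Q\Omega)_{jj}=\sum_i(g_i-g_j)/r=-g_j$, as required.

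(b) Consider the open set of all bases $P$ of $V$ for which, if $\kappa=1$, the off-diagonal entries of $Q$ are nonzero. On this set let $Y=\frac12HP(P^TP)^{-1}$. Then $YP^T=H/2$ and $\tr(P^TGY)=0$. The formula in (a) does not use the diagonal of $Q$, so $\dot P=Y+P\Omega$ is a smooth differential equation on the whole set. Along its solutions, $\frac d{dt}PP^T=H$ and $\diag Q$ is constant. Up to any time $t_0<1$, the solution thus stays among the matrices with null columns and with $PP^T\in\{Z_t:0\le t\le t_0\}$. By \eqref{eq:Q}, these form a compact subset of the domain. Hence the solution exists on $[0,1)$.
\end{proof}

The columns of $P_t$ never vanish, so they define a continuous path of neurons.

\subsection{Proof of Theorem \ref{thm:valley}(i)}
We assume that a trap $\cU$ exists and show that $m+1\le W(n+1,d)$. Convolving $\ell$ with a smooth density of small support keeps it convex and nonnegative, and changes it arbitrarily little on compact sets. The strict inequalities defining a trap survive, so we may assume that $\ell$ is smooth.

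Let $\cK\subset\cU$ be the compact set of minimizers of $F$ on $\overline\cU$. Its points are local minimizers of $F$. A path that starts in $\cK$ and along which $F$ does not increase cannot reach $\partial\cU$, so it stays in $\cK$. Choose $\theta\in\cK$ with the fewest active neurons. Let $P,P'$ be its matrices from Section \ref{sec:lift}, with $r,r'$ columns and ranges $V,V'$.

\paragraph{Step 1: $P$ and $P'$ have independent columns, and the pair is reduced.}
Suppose the columns of $P$ are dependent. Select a basis of $V$ among them, and let $p$ be another column. Move the basis by Lemma \ref{lem:path}(b) with $H=pp^T$, while multiplying the weight of the neuron of $p$ by $1-t$. The pair stays constant, so the path lies in $\cK$. A limit point as $t\to1$ lies in $\cK$ and has fewer active neurons, a contradiction. The same argument applies to $P'$, and to every point of $\cK$ with $r+r'$ active neurons. So all such points have pairs of rank $r+r'$.

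If the pair of $\theta$ were not reduced, we could lift the segment of Lemma \ref{lem:step} to a path in $\cK$. A limit point would have at most $r+r'$ active neurons, hence exactly $r+r'$, and a pair of rank less than $r+r'$. This is again a contradiction.

\paragraph{Step 2: all neurons are active.}
Let $v=-\nabla\ell(\hat y,y)$ and $q(u)=v^T\sigma(Xu)$. Stationarity in the weights gives $q(u_j)=\beta\sign\alpha_j$ for active neurons, so $v^T\hat y=\beta\|\alpha\|_1$. If $|q|\le\beta$ on the sphere, then by convexity any network with weights $\tilde\alpha$ and predictions $\tilde y$ has objective value at least
\[
\ell(\hat y,y)-v^T(\tilde y-\hat y)+\beta\|\tilde\alpha\|_1\ge F(\theta).
\]
This is impossible in a trap. Hence $|q(w)|>\beta$ for some unit vector $w$. Changing the signs of $\sigma$ and $\alpha$ if necessary, we may assume $q(w)>\beta$.

Since $d\ge2$, an inactive neuron could be moved along the sphere to $w$ without leaving $\cK$. Giving it a small positive weight would then decrease $F$, contrary to local minimality. Thus $r+r'=m$.

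\paragraph{Step 3: optimality conditions.}
The point $(P,P')$ locally minimizes $\Phi(PP^T,P'P'^T)$ subject to all columns being null. For $\kappa=1$ these constraints have independent gradients, so there are multipliers $\lambda_j$ with $(\beta E-\sum_iv_iA_i)p_j=\lambda_jGp_j$ for the columns $p_j$ of $P$. By symmetry, $(\lambda_j-\lambda_l)p_j^TGp_l=0$. By \eqref{eq:Q}, the multipliers therefore have a common value $\lambda$. The same holds for $P'$. Thus
\[
SP=0,\quad S'P'=0,\qquad\text{where}\quad S=\beta E-\sum_iv_iA_i-\lambda G,\quad S'=\beta E+\sum_iv_iA_i-\lambda'G .
\]
This also holds, with zero multiplier, if $\kappa=0$ or a matrix has no columns. The vector $p_0=\phi(w)$ satisfies $p_0^TSp_0=\beta-q(w)<0$, so $p_0\notin V$.

Consider directions $(Y,Y')$ with
\begin{equation}\label{eq:tangent}
\diag(P^TGY)=0,\qquad\diag(P'^TGY')=0,\qquad\cL(YP^T+PY^T,\ Y'P'^T+P'Y'^T)=0 .
\end{equation}
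They are tangent to the constraints and leave the predictions unchanged to first order. So the Hessian of $\ell$ does not contribute to the second order necessary condition, which reads
\begin{equation}\label{eq:second}
\tr(Y^TSY)+\tr(Y'^TS'Y')\ge0 .
\end{equation}

\paragraph{Step 4: counting dimensions.}
Let $V_1=V+\R p_0$. We claim that the kernel of $\cL$ on $\cT(V_1)\times\cT(V')$ has dimension at most one. Otherwise it contains a nonzero $(H,H')$ in which the coefficient of $p_0p_0^T$ in $H$, in the basis $p_0,\dots,p_r$, vanishes. We can then write
\[
H=YP^T+PY^T,\quad Y=p_0\zeta^T+PB,\qquad H'=Y'P'^T+P'Y'^T,\quad Y'=P'B' .
\]
The pair is reduced, so $H\notin\cT(V)$, which forces $r\ge1$ and $\zeta\ne0$. We have $\tr(P^TGY)=\langle G,H\rangle/2=0$, and likewise for $Y'$. By Lemma \ref{lem:path}(a), we can add skew-symmetric matrices to $B,B'$ so that \eqref{eq:tangent} holds; this does not change $H,H'$. The left side of \eqref{eq:second} then equals $\|\zeta\|^2p_0^TSp_0<0$. This contradiction proves the claim.

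The claim and \eqref{eq:h} give $N(m+1)\le h(r+1)+h(r')\le n+1$. It remains to show $m+1\le d+2\kappa$. If $\kappa=1$, the kernel contains $(H,H)$ for every $H\in\cT(V_1\cap V')$. So this space has dimension at most one, which forces $\dim(V_1\cap V')\le1$ and $m+1\le d+2$. If $\kappa=0$, then $S+S'=2\beta I$. So $V$ and $V'$ lie in the eigenspaces of $S$ for the eigenvalues $0$ and $2\beta$. As $S$ also has a negative eigenvalue, $m+1\le d$. By \eqref{eq:equiv}, $m+1\le W(n+1,d)$. \qed

\subsection{Proof of Theorem \ref{thm:valley}(ii)}
Take the graph instance of order $m+1$ with an edgeless graph. Here $s\ge2$ and $s'\ge1$. Delete the sample $T(e_1+e_2)$, which leaves $N(m+1)-1\le n$ nonzero samples, and pad with zeros. The deleted entry of $v$ was zero, so \eqref{eq:gap} still holds.

Consider a network with $\Delta=0$. By \eqref{eq:leak}, its positive neurons are supported on $J$ and its negative neurons on $J'$. By \eqref{eq:res}, $bz=0$ and $T^2R_{ii}+c\tr R=0$ for $i\le D$. Summing gives $(T^2+cD)\tr R=0$, so all $R_{ii}$ vanish. The remaining samples force every entry of $R$ other than $R_{12}=R_{21}=:\tau$ to vanish. Hence the pair of the network is \eqref{eq:block} with $B=I_s+\tau(e_1e_2^T+e_2e_1^T)$ and $|\tau|\le1$. Conversely, all these pairs are optimal. Their rank is $m+1$ for $|\tau|<1$ and $m$ for $\tau=\pm1$. So the global minimizers of width $m$ form two nonempty compact sets $\cK_+$ and $\cK_-$, on which $M_{12}=1$ and $M_{12}=-1$.

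We now break the tie. Replace the sample $x_1=Te_1$ by $Te_1+\varepsilon e_2$ and keep all labels. Uniformly on bounded sets, the new objective is
\[
F_\varepsilon=F+\varepsilon g+O(\varepsilon^2),\qquad g=2(\hat y_1-y_1)(2TM_{12}+bz_2).
\]
On $\cK_\pm$ we have $g=\mp2\beta v_1T$, where $v_1>0$. Let $\cU$ be a bounded open neighborhood of $\cK_-$ with $g>0$ on $\overline\cU$. Then $\partial\cU$ misses both $\cK_+$ and $\cK_-$, so $\min_{\partial\cU}F>p^*$. For small $\varepsilon>0$,
\[
\min F_\varepsilon\le p^*-\beta v_1T\varepsilon<\min_{\overline\cU}F_\varepsilon\le p^*+O(\varepsilon)<\min_{\partial\cU}F_\varepsilon .
\]
Thus $\cU$ is a trap for $F_\varepsilon$. \qed

\section{Vector Output and Convolutional Networks}\label{sec:ext}

We turn to the other architectures of \cite{BP}. A network with $C$ outputs predicts $\sum_j\sigma(Xu_j)\alpha_j^T$ with $\alpha_j\in\R^C$. A convolutional network has unit filters $u_j\in\R^f$ and patch matrices $X_l\in\R^{n\times f}$, divided into $L$ pooling groups. It predicts $\sum_j\sum_{k=1}^L\psi_k(u_j)\alpha_{jk}$, where $\psi_k(u)$ is the average of $\sigma(X_lu)$ over group $k$. Groups of size one correspond to no pooling. In both cases the penalty is $\beta\sum_j\|\alpha_j\|_1$. The SDP has one pair $(Z_k,Z_k')$ for each output or group, constrained and penalized as in \eqref{eq:sdp}.

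\begin{theorem}\label{thm:ext}
\begin{enumerate}
\item[(i)] With $C$ outputs, the SDP is exact at width $C\,W(n,d)$. If $d$ is even and $n\ge\binom{d+1}2+\kappa d$, this width equals $C(d+2\kappa)$ and cannot be lowered.
\item[(ii)] For convolutional networks, the SDP is exact when the number of filters is at least
\begin{equation}\label{eq:conv}
\min\Big\{n,\ L(f+2\kappa),\ \big\lfloor\sqrt{4Ln+(8\kappa+1)L^2}\big\rfloor-L\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Compress and decompose the pair of each output separately, and connect the resulting neurons to that output only. This gives the upper bound.

For the lower bound, assume $a=1$ and take the samples of the edgeless graph instance with $s=d$ and $s'=0$. The computation in the proof of Theorem \ref{thm:valley}(ii), now with no sample deleted, shows that the linear map $(M,bz)\mapsto\hat y$ is injective. Hence every quadratic form agrees on the sphere with some $v^T\sigma(Xu)$. Choose generic subspaces $U_1,\dots,U_C$ of dimension $d/2$, so that any two of the $2C$ spaces $U_k,U_k^\perp$ meet only in $0$. For output $k$, apply Lemma \ref{lem:plant} with $q(u)=u^TM_k^0u$, where $M_k^0$ is $I$ on $U_k$ and $-I$ on $U_k^\perp$. Plant an orthonormal eigenbasis of $M_k^0$ and its negative, each vector weighted by half its eigenvalue.

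The objective is a sum over the outputs. So in an optimal network the neurons with $\alpha_{jk}>0$ lie in $U_k$, those with $\alpha_{jk}<0$ lie in $U_k^\perp$, and output $k$ has $M=M_k^0$ and $bz=0$. As in \eqref{eq:block}, both matrices of its pair then have rank $d/2+\kappa$. Each of the $2C$ subspaces thus contains at least $d/2+\kappa$ neurons, for a total of $C(d+2\kappa)$.

(ii) The predictions are a linear function of the differences $Z_k-Z_k'$. Apply the compression step to all $2L$ blocks at once, until the prediction map is injective on the product of the $2L$ spaces $\cT$. As in Lemma \ref{lem:reduced}, the final ranks satisfy $r_k+r_k'\le f+2\kappa$ and $\sum_k(h(r_k)+h(r'_k))\le n$. Let $m$ be the sum of all the ranks. Then $m\le L(f+2\kappa)$ and $m\le n$, and the Cauchy--Schwarz inequality gives $m^2/(4L)+m/2-2L\kappa\le n$. These are the three bounds in \eqref{eq:conv}.
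\end{proof}

\section{Discussion}

For degree two activations, exactness of the semidefinite lift and polynomial-time trainability begin at the same width $W(n,d)$, assuming $\mathrm P\ne\mathrm{NP}$. Spurious valleys disappear at most one neuron later. All three thresholds are worst-case statements, and a particular data set may need fewer neurons. The absence of valleys does not imply convergence of gradient descent, since inactive neurons can create flat local minima.

We have not settled whether valleys occur at the widths $m<2+2\kappa$ below $W(n+1,d)$. The exact critical widths for convolutional networks, and for vector outputs with few samples or odd $d$, also remain to be found.

\appendix
\section{Proof of Theorem \ref{thm:main}(ii)}\label{app}

Assume $\varepsilon\le1$ and let $\Lambda=1+2(\|y\|^2+1)/\beta$. Since $p^*\le\|y\|^2$, every feasible pair with $\Phi\le p^*+\varepsilon$ has $\tr(Z+Z')\le\Lambda$. On pairs of norm at most $2\Lambda$, the function $\Phi$ has a Lipschitz constant of polynomial bit length. Let $\delta>0$ be a working precision. We write $\tilde O(\cdot)$ for bounds up to factors polynomial in $d$ and $\Lambda$.

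\paragraph{Initial pair.} Within its linear span, the feasible set truncated by $\tr(Z+Z')\le\Lambda$ contains an explicit ball whose radius has polynomial bit length. As its center we can take a small multiple of $(Z_0,Z_0)$, where $Z_0=I_d$ if $\kappa=0$ and $Z_0=I_d\oplus(d)$ if $\kappa=1$. The ellipsoid method \cite{GLS} therefore finds a rational feasible pair with $\Phi\le p^*+\varepsilon/2$ in polynomial time.

\paragraph{Rounding.} Suppose that a feasible pair of rank at most $k$ and trace at most $\Lambda$ is known within error $\delta$. We compute a rational network with at most $k$ neurons whose pair is within $\tilde O(\sqrt\delta)$ of it.

First diagonalize both matrices up to error $\tilde O(\delta)$. The classical Jacobi method does this with a number of rotations polynomial in $d$ and $\log(\Lambda/\delta)$ \cite[Section 8.5]{GVL}. Keep the $k$ largest diagonal entries overall, discarding negative ones, and take approximate square roots. This gives rational $P,P'$ with at most $k$ columns in total that reproduce the pair within $\tilde O(\delta)$. In particular, the values $p^TGp$ over the columns of $P$ sum to $\tilde O(\delta)$.

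While one value exceeds $\delta$ and another is below $-\delta$, rotate the two columns, using bisection on the angle to bring one value into $[-\delta,\delta]$. That column is never changed again, so there are at most $d$ rotations. At the end, either all values are at most $\delta$ or all are at least $-\delta$. Given their sum, each is $\tilde O(\delta)$ in absolute value. Treat $P'$ in the same way.

For $\kappa=0$ every column is null. For $\kappa=1$, a column $(w,w_0)$ satisfies $\big|\|w\|-|w_0|\big|\le\big|\|w\|^2-w_0^2\big|^{1/2}$, so it is within $\tilde O(\sqrt\delta)$ of a null vector. Round the corresponding neuron to a rational weight and a rational unit vector, using stereographic coordinates for the latter. The bit length of the result is polynomial in $d$ and $\log(\Lambda/\delta)$, whatever the bit length of the pair we started from.

\paragraph{Compression.} Round the initial pair. While the pair of the current rational network has rank $k>W(n,d)$, it is not reduced, and Gaussian elimination finds a rational direction $(H,H')$ for the compression step. The step length is the largest $t$ for which $Z+tH$ and $Z'+tH'$ are positive semidefinite. The trace does not increase, so $t\|(H,H')\|\le2\Lambda$, and bisection gives the endpoint within $\delta$ in polynomial time. The exact endpoint has rank at most $k-1$ and no larger objective value. Round it to a network with at most $k-1$ neurons. Once the rank is at most $W(n,d)$, round one last time with $k=W(n,d)$.

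There are $O(d)$ roundings, and their errors in $\Phi$ add. Some $\delta$ of polynomial bit length makes the total at most $\varepsilon/2$. By induction, this also keeps every iterate within the trace bound. The final network has at most $W(n,d)$ neurons and $F\le p^*+\varepsilon$. \qed

\end{document}
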